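# The exact asymptotic trade-off between priority labeling time and movement in bandit-based multi-agent search

Claude

*Autonomous unpublished manuscript*

**Abstract:** A team that searches a grid with noisy sensors should report the interesting cells early and travel little. We determine the optimal trade-off between these goals, including the leading constant, in the model of Thaker, Di Cairano and Vinod. We consider a fixed team on a square grid of $n\to\infty$ cells, with error probability $\delta$ satisfying $1\ll\log(1/\delta)\ll\sqrt n$. Search times are measured on fields that have $\delta^{-o(1)}$ interesting cells and whose means lie in fixed ranges outside the tolerance band. Suppose the priority labeling time must be within a factor $\rho>1$ of its instance-dependent benchmark. Then the least worst-case movement per cell equals the $(1-1/R)$-quantile of the sojourn time in an M/D/1 queue with load $1/\rho$, where $R$ is the range of target strengths measured in relative entropy. The lower bound applies to all policies whose reported labels are reliable. The policy that attains it also has asymptotically optimal termination time and sensing cost.

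*Keywords:* Thresholding bandits, Multi-agent search, Movement costs, Lower bounds

## 1. INTRODUCTION

In search-and-rescue and environmental monitoring, finding the targets is more urgent than certifying that the rest of the area is empty. Thaker et al. (2023) capture this with the *priority labeling time*, the time by which all interesting cells have been labeled with probability $1-\delta$. They weigh it against an *economic cost* for movement and sensing. We ask *how far a team must travel to achieve a given priority labeling time*.

The conflict arises because the strength of the targets is unknown. Label-then-move search visits each cell once, so it must stay long enough to exclude the faintest possible target. An obvious target elsewhere has to wait. Short visits find obvious targets early, but force the team to return.

Thaker et al. (2023) randomize between label-then-move search and an upper-confidence rule for thresholding bandits (Locatelli et al., 2016). They give upper bounds on both metrics, but no lower bounds. Without movement costs, early discovery has been studied by Kano et al. (2019) and by Katz-Samuels and Jamieson (2020).

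The closest lower bounds concern limited adaptivity. Tao et al. (2019) bound communication rounds, and Assadi and Wang (2024) bound streaming passes. Tuynman and Degenne (2025) bound the number of batches, including for thresholding bandits. These results identify orders of magnitude under restrictions on feedback or memory, and a search team has neither restriction. Moreover, the bound of Tuynman and Degenne vanishes as $\delta\to0$. In that limit, three batches give the optimal expected stopping time in best-arm identification (Jin et al., 2023). Switching costs are also asymptotically negligible for the expected delay of a search with known distributions (Vaidhiyan and Sundaresan, 2015; Lambez and Cohen, 2021). The priority labeling time behaves differently because it is a $(1-\delta)$-quantile: a short pilot survey misses a target too often to be relied on.

Several of our tools come from online search and scheduling. Sorting the lengths of runs is a standard step in ray search and contract scheduling (Gal, 1980; López-Ortiz et al., 2014), and Angelopoulos and Jin (2019) study contract schedules with a prescribed final length. Random phases appear in Kao et al. (1996), and geometrically growing batches in Perchet et al. (2016). Simchi-Levi and Xu (2019) found jumps in the exponent of regret as a switching budget grows, and we find a similar effect. Malloy and Nowak (2014) showed that the cost per cell of sequential search can depend on the number of targets rather than on the number of cells.

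Our contributions are: 1) a lower bound on movement and a policy that attains it to first order, under Assumption 1 below; 2) an explicit description of the resulting frontier; and 3) a cruder lower bound that needs no asymptotics. To our knowledge, no exact frontier was previously known for this problem.

## 2. PROBLEM FORMULATION

*Search model:* The environment $\mathcal G$ is a $\sqrt n\times\sqrt n$ grid. A *field* is a vector $\mu\in[0,1]^{\mathcal G}$. At each time step, $d$ agents occupy distinct cells, and an agent in cell $i$ obtains an independent Bernoulli$(\mu_i)$ sample. Let $N_i(t)$ be the number of samples of cell $i$ up to time $t$.

A policy $\pi$, possibly randomized, chooses the positions, reports a keep set $\mathcal K(t)$, and stops at a time $T$. The counts and the keep set are frozen after $T$. As in Thaker et al. (2023), travel incurs a cost but takes no time.

For a threshold $\theta$ and tolerance $\epsilon>0$, put $\theta_\pm=\theta\pm\epsilon$. The *targets* are the cells of $\mathcal S=\{i:\mu_i\ge\theta_+\}$. We write $\lambda=\log(1/\delta)$, and $D(p,q)$ for the relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(q)$.

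**Definition 1.** (Correct policy). A policy is *correct* if, on every field, it stops almost surely and the following holds with probability at least $1-\delta$: no cell with $\mu_i<\theta_-$ ever enters the keep set, and $\mathcal S\subseteq\mathcal K(T)$.

This is the anytime guarantee given by Thaker et al. (2023) for their algorithm.

*Performance metrics:* Let $M$ be the total Manhattan distance traveled by the agents. The priority labeling time and the economic cost are

$$L(\pi;\mu)=\inf\{t\in\mathbb N:\mathbb P_\mu[\mathcal S\not\subseteq\mathcal K(t)]\le\delta\},\qquad E=M+\beta dT,$$

where $\beta>0$ is the cost of one sample.

**Assumption 1.** (Regime). The parameters $d,\theta,\epsilon,\bar p,\bar q$ are fixed, with $0<\bar p\le\theta_-<\theta_+<\bar q<1$. As $n\to\infty$, the error probability $\delta$ and an integer $k\in[1,n]$ vary so that

$$\lambda\to\infty,\qquad\lambda=o(\sqrt n),\qquad\log k=o(\lambda).$$

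Search times are evaluated on the class $\mathcal F_k$ of fields with at most $k$ targets and all means in $[0,\bar p]\cup[\theta_+,\bar q]$.

For example, one may take $\delta=1/n$ with $k$ fixed. If $\lambda\gg\log n$, one may take $k=n$. Correctness is always required on all fields, and $\beta$ may vary arbitrarily with $n$.

*Benchmarks:* For $\mu\in\mathcal F_n$ and $q\in[\theta_+,\bar q]$, define

$$H(\mu,q)=\frac\lambda d\left(\sum_{i\notin\mathcal S}\frac1{D(\mu_i,q)}+\sum_{i\in\mathcal S}\frac1{D(\mu_i,\theta_-)}\right).\tag{1}$$

Set $H_T(\mu)=H(\mu,\theta_+)$. If $\mathcal S\ne\emptyset$, let $q_\mu=\min_{i\in\mathcal S}\mu_i$ and $H_L(\mu)=H(\mu,q_\mu)$. Section 4 shows that these are the right benchmarks for $T$ and $L$ when movement is free.

**Definition 2.** (Slowdown). The *slowdown* of $\pi$ is the supremum of $L(\pi;\mu)/H_L(\mu)$ over all $\mu\in\mathcal F_k$ with $\mathcal S\neq\emptyset$.

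**Problem 1.** Design a correct policy with slowdown at most $\rho$ and little movement.

**Problem 2.** Determine the least worst-case movement among all such policies.

## 3. PROPOSED SOLUTION

The range of target strengths enters through the ratio

$$R=D(\bar p,\bar q)/D(\bar p,\theta_+)>1.$$

Fix $\rho>1$. Let $U_1,U_2,\dots$ be uniform on $[0,1]$, and let $\Gamma$ be an integer variable with $\mathbb P[\Gamma\ge j]=\rho^{-j}$ for $j\ge0$, all independent. Define

$$\Phi_\rho(b)=\mathbb P[1+U_1+\dots+U_\Gamma>b],\qquad B(\rho,R)=\min\{b\ge1:\Phi_\rho(b)\le1/R\}.\tag{2}$$

We abbreviate these to $\Phi$ and $B$. By the Pollaczek–Khinchine formula (Asmussen, 2003), $\Phi$ is the tail of the stationary sojourn time in an M/D/1 queue with unit service time and load $1/\rho$. Our proofs do not use this interpretation.

Conditioning on whether $\Gamma=0$, and then on $U_1$, gives

$$\Phi(b)=1\quad(0\le b<1),\qquad\rho\,\Phi(b)=\int_{b-1}^b\Phi(x)\,dx\quad(b\ge1).\tag{3}$$

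The function $\Phi$ is nonincreasing, continuous on $[1,\infty)$, and tends to zero. For $x\in[0,B)$, define the *level* $q(x)\in[\theta_+,\bar q]$ by

$$D(\bar p,q(x))=D(\bar p,\theta_+)/\Phi(x).\tag{4}$$

The level is nondecreasing in $x$ and equals $\theta_+$ for $x<1$.

Consider a cell with $m\ge1$ samples and empirical mean $\hat\mu$. It is *confirmed* if

$$\hat\mu>\theta_-\quad\text{and}\quad mD(\hat\mu,\theta_-)\ge\log(8nm^2/\delta).\tag{5a}$$

It is *cleared at level $q$* if

$$\hat\mu<q\quad\text{and}\quad mD(\hat\mu,q)\ge\log(12dj^2m^2/\delta),\tag{5b}$$

where $j-1$ is the number of cells that the inspecting agent has kept so far.

**Algorithm 1** (Staggered sweeps)

1. Set $J=\lceil(\lambda\sqrt n)^{1/2}\rceil$. Cut a row-by-row snake path through $\mathcal G$ into $dJ$ blocks whose sizes differ by at most one. Form $J$ groups of $d$ blocks.
2. For each group, draw a uniform phase $U\in[0,1)$ and a uniform bijection between its blocks and the agents, all independently. Give each block of the group the *marks* $\{U,U+1,\dots\}\cap[0,B)$.
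3. Each agent processes the pairs (block, mark $x$) of its own blocks in decreasing order of $x$. It inspects the unlabeled cells of the block in path order, as follows.
   - Sample the cell until it is confirmed or cleared at level $q(x)$. Earlier samples count, and the cell is skipped if no new sample is needed.
   - If the cell is confirmed, keep it. Otherwise, reject it if $x<1$, and leave it unlabeled if $x\ge1$.
4. An agent that has finished stays in place and discards further samples. The search stops when all agents have finished.

The level falls steadily during a sweep, so different cells receive different amounts of effort. Equation (3) makes the average effort over the last sweep equal to $\rho$ times the effort guaranteed to every cell. The random phases prevent difficult cells from being concentrated in one part of a sweep. The algorithm does not use $k$.

**Proposition 1.** (Correctness). Algorithm 1 is correct whenever $dJ\le n$.

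The proof is in Appendix A. Under Assumption 1 we have $\lambda=o(J)$ and $J=o(\sqrt n)$, so $dJ\le n$ for large $n$.

## 4. PERFORMANCE ANALYSIS

Asymptotic statements refer to sequences of policies indexed by $n$, and are uniform over the stated fields. We first justify the benchmarks.

**Proposition 2.** (Benchmarks). Under Assumption 1, let $\pi$ be correct and $\mu\in\mathcal F_n$.

1. With probability $1-o(1)$, $T\ge(1-o(1))H_T(\mu)$.
2. If $\mathcal S\ne\emptyset$, then $L(\pi;\mu')\ge(1-o(1))H_L(\mu')$ either for $\mu'=\mu$ or for some $\mu'$ obtained by raising the mean of one non-target to $q_\mu$.

Thus even a policy tailored to $\mu$ cannot beat $H_L$ on both $\mu$ and all these neighboring fields. The proof is in Appendix B.

Our main result solves Problems 1 and 2. Let $\mu^0=(\bar p,\dots,\bar p)$ be the empty field.

**Theorem 1.** (Exact frontier). Under Assumption 1, fix $\rho>1$ and let $B=B(\rho,R)$.

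1. *Lower bound.* Every correct policy with slowdown at most $\rho+o(1)$ satisfies, on $\mu^0$ and with probability $1-o(1)$,
$$M\ge(B-o(1))\,n,\qquad E\ge(1-o(1))\big(Bn+\beta dH_T(\mu^0)\big).$$
2. *Upper bound.* Algorithm 1 has slowdown at most $\rho+o(1)$. On every $\mu\in\mathcal F_k$, with probability at least $1-\delta$,
$$M\le(B+o(1))\,n,\qquad T\le(1+o(1))H_T(\mu),$$
and hence $E\le(1+o(1))(Bn+\beta dH_T(\mu))$. The bound on $M$ holds on every field in $[0,1]^{\mathcal G}$.

The proof is in Appendix C. The lower bound uses the slowdown only on fields with one target. It holds for any geometry in which distinct cells are at distance at least one, and it does not need $\lambda=o(\sqrt n)$.

**Proposition 3.** (Shape of the frontier).

1. Let $g>0$ solve $(e^g-1)/g=\rho$. Then
$$\frac{\log R}{g}\le B(\rho,R)\le1+\frac{\log R}{g}.$$
In particular, $B(\rho,R)\sim\dfrac{\log R}{2(\rho-1)}$ as $\rho\downarrow1$.
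2. For each $b\ge1$, there is a unique $\rho_b>1$ with $\Phi_{\rho_b}(b)=1/R$. We have $B(\rho,R)\le b$ if and only if $\rho\ge\rho_b$. For fixed $b$, with $r=\lfloor b\rfloor$,
$$\rho_b\sim(r+1-b)\,(R/r!)^{1/r}\qquad(R\to\infty).$$

The proof is in Appendix D. By Theorem 1, $\rho_b$ is the best limiting slowdown available with movement $(b+o(1))n$. Each complete sweep improves the exponent of $R$, while a partial sweep improves only the constant. No bounded movement per cell achieves slowdown $1+o(1)$. In contrast, one sweep already achieves the optimal termination time, since $B=1$ for $\rho\ge R$. The frontier does not depend on the fixed team size.

We can now say how far Theorem 1 of Thaker et al. (2023) can be improved. Let $\alpha$ be the probability with which their algorithm takes a bandit step. In our regime, the minimum in their priority-time bound (11) is attained by the label-then-move term unless $\alpha\to1$. When $\alpha\to1$, the movement term in their bound (12) is of order $n^{3/2}\log(n/\delta)$. Algorithm 1 replaces this guarantee by $(B+o(1))n$, and the constant $B$ cannot be reduced at slowdown $\rho$. This compares the guarantees. We make no claim about the actual movement of their algorithm.

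The logarithmic dependence on $R$ is also forced at finite $n$ and $\delta$.

**Theorem 2.** (Finite lower bound). Let $0<\bar p\le\theta_-<\theta_+<\bar q<1$, $\delta\le10^{-3}$, $\rho\ge1$ and $d\le n/2$. Suppose a correct policy satisfies $L(\pi;\mu)\le\rho n\lambda/(dD(\bar p,q))$ whenever $\mu$ is obtained from $\mu^0$ by raising one mean to $q\in[\theta_+,\bar q]$. Then

$$\mathbb E_{\mu^0}[M]\ge\Big(\frac n2-d\Big)\frac{\log R}{\log(32\rho)}.$$

The proof is in Appendix E. For $\bar p=\theta_-$ and fixed $\theta,\bar q$, we have $R=\Theta(\epsilon^{-2})$ as $\epsilon\to0$. So for constant $\rho$ and $d\le n/4$, the expected movement is $\Omega(n\log(1/\epsilon))$.

## 5. NUMERICAL EXAMPLE

Take $\theta=0.5$, $\epsilon=10^{-3}$ and $\bar q=0.85$, the threshold, tolerance and target mean in the experiments of Thaker et al. (2023). Allow any background up to $\bar p=\theta_-$. Then $R\approx4.23\times10^4$. Erlang's formula for the M/D/1 queue (Erlang, 1909) gives, for $b\ge1$,

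$$\Phi_\rho(b)=1-\Big(1-\frac1\rho\Big)\sum_{j=0}^{\lfloor b\rfloor-1}\frac{(j+1-b)^j}{\rho^j\,j!}\,e^{(b-1-j)/\rho}.$$

The table evaluates the limiting frontier and involves no simulation. Its last column is the growth factor of a geometric schedule that covers the range $R$ in $b$ sweeps, with one common level per sweep.

| Movement per cell $b$ | Optimal slowdown $\rho_b$ | $R^{1/b}$ |
|---|---|---|
| 1 | 42,300 | 42,300 |
| 2 | 146 | 206 |
| 3 | 19.8 | 34.8 |

By Proposition 3, the movement per cell needed for slowdown $2$ lies between $8.4$ and $9.5$. A doubling schedule takes $16$ sweeps to cover the same range.

## 6. CONCLUSION & FUTURE WORK

Under Assumption 1, a slowdown of $\rho$ in priority labeling time costs $B(\rho,R)+o(1)$ units of movement per cell in the worst case. Staggered sweeps attain this cost with no first-order loss in termination time or sensing cost.

The exact result does not cover fixed $\delta$ or teams that grow with the grid. Fields with means inside the tolerance band are covered by our correctness and movement guarantees, but not by our time guarantees. The exact frontier in these cases remains open.

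## REFERENCES

Angelopoulos, S. and Jin, S. (2019). Earliest-completion scheduling of contract algorithms with end guarantees. In *IJCAI*, 5493–5499.

Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.

Assadi, S. and Wang, C. (2024). The best arm evades: Near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. In *COLT*. arXiv:2309.03145.

Erlang, A.K. (1909). The theory of probabilities and telephone conversations. *Nyt Tidsskrift for Matematik B*, 20, 33–39.

Gal, S. (1980). *Search Games*. Academic Press.

Jin, T., Yang, Y., Tang, J., Xiao, X., and Xu, P. (2023). Optimal batched best arm identification. arXiv:2310.14129.

Kano, H., Honda, J., Sakamaki, K., Matsuura, K., Nakamura, A., and Sugiyama, M. (2019). Good arm identification via bandit feedback. *Machine Learning*, 108, 721–745.

Kao, M.Y., Reif, J.H., and Tate, S.R. (1996). Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131, 63–79.

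Katz-Samuels, J. and Jamieson, K. (2020). The true sample complexity of identifying good arms. In *AISTATS*.

Lai, T.L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 4–22.

Lambez, T. and Cohen, K. (2021). Anomaly search with multiple plays under delay and switching costs. arXiv:2108.03082.

Locatelli, A., Gutzeit, M., and Carpentier, A. (2016). An optimal algorithm for the thresholding bandit problem. In *ICML*, 1690–1698.

López-Ortiz, A., Angelopoulos, S., and Hamel, A.M. (2014). Optimal scheduling of contract algorithms for anytime problem-solving. *J. Artif. Intell. Res.*, 51, 533–554.

Malloy, M.L. and Nowak, R.D. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory*, 60(12).

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.*, 44(2), 660–681.

Simchi-Levi, D. and Xu, Y. (2019). Phase transitions and cyclic phenomena in bandits with switching constraints. In *NeurIPS*.

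Tao, C., Zhang, Q., and Zhou, Y. (2019). Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In *FOCS*. arXiv:1904.03293.

Thaker, P., Di Cairano, S., and Vinod, A.P. (2023). Bandit-based multi-agent search under noisy observations. In *IFAC World Congress*. MERL TR2023-085.

Tuynman, A. and Degenne, R. (2025). The batch complexity of bandit pure exploration. arXiv:2502.01425.

Vaidhiyan, N.K. and Sundaresan, R. (2015). Active search with a cost for switching actions. arXiv:1505.02358.

## Appendix A. PROOF FOR PROPOSITION 1

Throughout the appendices, each cell has an infinite sequence of samples drawn in advance and revealed in order.

Every inspection ends. Indeed, by Pinsker's inequality, $\hat\mu\ge\theta$ gives $D(\hat\mu,\theta_-)\ge2\epsilon^2$, and $\hat\mu<\theta$ gives $D(\hat\mu,q(x))\ge2\epsilon^2$. The thresholds in (5) grow only logarithmically in $m$.

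For $y\in[1,B]$, each block has exactly one mark in $[y-1,y)$, and this mark is uniform on that interval.

**Lemma 1.** Let $y\in[1,B]$, and suppose every target has mean at least $q(x)$ for all $x\in[y-1,y)$. With probability at least $1-\delta/2$, both of the following hold:

- No cell with $\mu_i\le\theta_-$ is ever kept.
- Each agent has kept all its targets once it has processed all its marks $x\ge y-1$.

*Proof.* Condition on the random choices in Step 2. By Chernoff's bound, a cell with $\mu_i\le\theta_-$ satisfies (5a) at a given $m$ with probability at most $\delta/(8nm^2)$. The sum over cells and over $m$ is less than $\delta/4$.

Fix an agent. List its targets $i_1,i_2,\dots$ in the order of their scheduled inspections with marks in $[y-1,y)$. Let $x_r$ be this mark for $i_r$. The list does not depend on the samples.

Let $A_r$ be the event that, for some $m$, the first $m$ samples of $i_r$ satisfy (5b) with $q=q(x_r)$ and $j=r$. Since $\mu_{i_r}\ge q(x_r)$, Chernoff's bound gives $\mathbb P[A_r]\le\sum_m\delta/(12dr^2m^2)$. The sum over $r$ and over agents is at most $(\pi^2/6)^2\delta/12<\delta/4$.

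Suppose no $A_r$ occurs. We show by induction that $i_r$ is kept by the end of its scheduled inspection at mark $x_r$. At that inspection $i_1,\dots,i_{r-1}$ have been kept, so $j\ge r$ and $i_r$ cannot be cleared. It has not been rejected, because its earlier marks are at least $y\ge1$. Hence it is already kept or is now confirmed. ∎

For $y=1$, the hypothesis holds on every field, because $q(x)=\theta_+$ on $[0,1)$. This proves Proposition 1. ∎

## Appendix B. PROOF FOR PROPOSITION 2

Under a correct policy, a given cell with mean exactly $\theta_-$ also enters the keep set with probability at most $\delta$. To see this, note that the probability of entering by a fixed time is continuous in $\mu_i$. Let $\mu_i\uparrow\theta_-$, and then let the time tend to infinity.

The next lemma is the change-of-measure argument of Lai and Robbins (1985).

**Lemma 2.** Let $\mu,\mu'$ differ only in cell $i$, with $\mu'_i\in[\theta_-,\bar q]$ and $|\mu_i-\mu_i'|\ge2\epsilon$. Let $\tau$ be a fixed time or $T$. Suppose an event $A$, determined at time $\tau$, has $\mathbb P_\mu[A]\ge1-\delta$ and $\mathbb P_{\mu'}[A]\le\delta$. Then, for $\eta\in(0,1)$,

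$$\mathbb P_\mu\left[N_i(\tau)\le\frac{(1-\eta)\lambda}{D(\mu_i,\mu_i')}\right]\le\delta+\delta^{\eta/2}+\frac C{\eta^2\lambda},$$

where $C$ depends only on $\theta,\epsilon,\bar q$.

*Proof.* Write $D=D(\mu_i,\mu'_i)\ge8\epsilon^2$ and $m_0=\lfloor(1-\eta)\lambda/D\rfloor$. Let $Z_m$ be the log-likelihood ratio of $\mu_i$ to $\mu_i'$ for the first $m$ samples. Under $\mu$, its increments have mean $D$ and uniformly bounded variance. Kolmogorov's maximal inequality gives

$$\mathbb P_\mu\Big[\max_{m\le m_0}Z_m>(1-\eta/2)\lambda\Big]\le\frac{C}{\eta^2\lambda}.$$

Changing measure at time $\tau$ gives

$$\mathbb P_\mu\big[A\cap\{Z_{N_i(\tau)}\le(1-\eta/2)\lambda\}\big]\le e^{(1-\eta/2)\lambda}\,\mathbb P_{\mu'}[A]\le\delta^{\eta/2}.$$

These two events and the complement of $A$ cover $\{N_i(\tau)\le m_0\}$. ∎

*Part 1.* Apply Lemma 2 with $\tau=T$. For $i\notin\mathcal S$, use $\mu_i'=\theta_+$ and $A=\{i\notin\mathcal K(T)\}$. For $i\in\mathcal S$, use $\mu'_i=\theta_-$ and $A=\{i\in\mathcal K(T)\}$.

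By Markov's inequality, with probability $1-o(1)$, all but $o(n)$ cells have $N_i(T)>(1-\eta)\lambda/D(\mu_i,\mu_i')$. The summands in (1) lie between two positive constants. Therefore $dT=\sum_iN_i(T)\ge(1-\eta-o(1))\,dH_T(\mu)$. Let $\eta\downarrow0$.

*Part 2.* For $i\notin\mathcal S$, let $\mu^{(i)}$ be $\mu$ with its $i$th mean raised to $q_\mu$. Let $t$ be the largest priority labeling time among $\mu$ and these fields. We may assume $t<\infty$.

For $i\notin\mathcal S$, apply Lemma 2 with $\mu'=\mu^{(i)}$, $\tau=L(\pi;\mu^{(i)})$ and $A=\{i\notin\mathcal K(\tau)\}$. For $i\in\mathcal S$, use $\mu_i'=\theta_-$, $\tau=L(\pi;\mu)$ and $A=\{i\in\mathcal K(\tau)\}$. Since $N_i(t)\ge N_i(\tau)$, the same summation gives $t\ge(1-o(1))H_L(\mu)$. Finally, $H_L(\mu^{(i)})=H_L(\mu)+O(\lambda)=(1+o(1))H_L(\mu)$. ∎

## Appendix C. PROOF FOR THEOREM 1

### C.1 Lower bound

*Step 1: Deadlines on the empty field.* Fix $\eta\in(0,1)$ and a finite sequence $1=s_0<\dots<s_r=R$ with $s_{l+1}\le(1+\eta)s_l$. Put $u=\lambda/D(\bar p,\bar q)$. Define $q_l\in[\theta_+,\bar q]$ and $t_l$ by

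$$\lambda/D(\bar p,q_l)=us_l,\qquad t_l=\lfloor(1+\eta)\rho nus_l/d\rfloor.$$

Let $\mu^{i,l}$ be $\mu^0$ with its $i$th mean raised to $q_l$. Then $H_L(\mu^{i,l})=(1+o(1))nus_l/d$. Hence $L(\pi;\mu^{i,l})\le t_l$ for all $i$ and $l$ when $n$ is large.

Call cell $i$ *punctual* if $N_i(t_l)\ge(1-\eta)us_l$ for every $l$. Apply Lemma 2 to $\mu^0$ and $\mu^{i,l}$, with $\tau=L(\pi;\mu^{i,l})$ and $A=\{i\notin\mathcal K(\tau)\}$. A union bound over $l$ shows that, on $\mu^0$, each cell is punctual with probability $1-o(1)$, uniformly in $i$.

Let $n'=\lceil(1-\eta)n\rceil$. By Markov's inequality, at least $n'+d$ cells are punctual with probability $1-o(1)$. Fix any run with this property. The rest of the argument is deterministic.

*Step 2: Recording the visits.* A *visit* is a maximal interval of time steps during which a given cell is occupied. At the end of each visit, divide the cumulative sample count of the cell by $(1-\eta)u$. If the result $v$ is at least $1$, record $\min(v,R)$. Sort all the records, with multiplicity, as

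$$z_0\ge z_1\ge\dots\ge z_{V-1},\qquad\text{and set }z_V=1.$$

All but at most $d$ visits begin with a move of length at least one, so $M\ge V-d$.

Put $\rho'=\rho(1+\eta)^2/(1-\eta)^2$. At time $t_l$, at least $n'$ punctual cells are unoccupied. The count of each one equals its count at the end of its latest visit. These counts sum to at most $dt_l$. Since $n\le n'/(1-\eta)$, we obtain for every $l$:

$$\text{there are $n'$ records, each at least $s_l$, with sum at most }\rho'n's_l/(1+\eta).\tag{C.1}$$

*Step 3: A recursion for the sorted records.* Taking $l=r$ in (C.1) shows that $V\ge n'$ and $z_0=\dots=z_{n'-1}=R$. We claim that

$$z_{j-n'}+\dots+z_{j-1}\le\rho'n'z_j\qquad(n'\le j\le V).\tag{C.2}$$

The left side is the smallest possible sum of $n'$ records with indices below $j$. There are three cases.

- If $j=V$, use (C.1) with $l=0$.
- If $j<V$ and $z_j=R$, the left side is $n'R\le\rho'n'z_j$.
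- If $j<V$ and $z_j<R$, take the least $l$ with $s_l>z_j$. Then $s_l\le(1+\eta)z_j$. The records in (C.1) exceed $z_j$, so their indices are below $j$. Their sum is at most $\rho'n'z_j$.

*Step 4: Solving the recursion.* We show by induction that $z_j\ge R\,\Phi_{\rho'}(j/n')$ for $0\le j\le V$. Equality holds for $j<n'$. For $j\ge n'$, use (C.2), the monotonicity of $\Phi_{\rho'}$, and (3):

$$z_j\ge\frac R{\rho'n'}\sum_{h=j-n'}^{j-1}\Phi_{\rho'}(h/n')\ge\frac R{\rho'}\int_{j/n'-1}^{j/n'}\Phi_{\rho'}(x)\,dx=R\,\Phi_{\rho'}(j/n').$$

At $j=V$ this reads $\Phi_{\rho'}(V/n')\le1/R$. Hence $V\ge n'B(\rho',R)$, and

$$M\ge(1-\eta)\,n\,B(\rho',R)-d.$$

*Step 5: Removing $\eta$.* For $b\ge1$, let $\nu_b=\min\{j\ge1:U_1+\dots+U_j>b-1\}$. The event in (2) is $\{\Gamma\ge\nu_b\}$, so

$$\Phi_\rho(b)=\mathbb E[\rho^{-\nu_b}].\tag{C.3}$$

This is continuous in $\rho$. If $1\le b<B(\rho,R)$, then $\Phi_\rho(b)>1/R$, and so $B(\rho',R)>b$ for $\rho'$ near $\rho$. Also $B(\rho',R)\ge1$ always. Thus $\liminf_{\eta\downarrow0}B(\rho',R)\ge B(\rho,R)$, which proves the bound on $M$. The bound on $E$ follows by adding Proposition 2(1). ∎

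### C.2 Upper bound

The levels (4) are tuned to the background $\bar p$. The next lemma shows that they also work for every lower background.

**Lemma 3.** For $0<q'\le q<1$, the ratio $D(p,q)/D(p,q')$ is nondecreasing in $p\in[0,q')$.

*Proof.* We have $D(p,q)=\int_p^q\frac{v-p}{v(1-v)}\,dv$. Put $f_p(v)=\frac{(v-p)_+}{(q'-p)\,v(1-v)}$. The ratio equals $1+\int_{q'}^qf_p\big/\int_0^{q'}f_p$. As $p$ increases, $f_p(v)$ is nondecreasing for $v\ge q'$ and nonincreasing for $v\le q'$. ∎

Fix $\eta\in(0,1)$. All the estimates below hold for large $n$, uniformly in the field.

*Bounding $M$.* By the triangle inequality, skipping cells does not lengthen a route. So processing one pair (block, mark) costs at most $n/(dJ)+1+2\sqrt n$, including the journey to the block.

The numbers of marks of the $J$ groups are independent, have mean $B$, and lie in $\{\lfloor B\rfloor,\lceil B\rceil\}$. By Hoeffding's inequality, their sum exceeds $(B+\eta)J$ with probability at most $e^{-2\eta^2J}\le\delta/8$, where we used $\lambda=o(J)$. Otherwise, since $J=o(\sqrt n)$,

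$$M\le(B+\eta)\,dJ\Big(\frac n{dJ}+1+2\sqrt n\Big)=(B+\eta+o(1))\,n.$$

This holds on every field.

*Choosing a window of marks.* Let $\mu\in\mathcal F_k$, and let $q\in[\theta_+,\bar q]$ be at most the mean of every target. Put

$$\varphi=D(\bar p,\theta_+)/D(\bar p,q)\in[1/R,1],\qquad y=\min\{x\ge1:\Phi(x)\le\varphi\}\in[1,B].$$

For $x<y$ we have $\Phi(x)\ge\varphi$, and hence $q(x)\le q$. So Lemma 1 applies. On its event only targets are kept, and therefore $j\le k+1$ in (5b).

Let $x_i$ be the mark in $[y-1,y)$ of the block containing $i$. Define

$$w_i(x)=\begin{cases}1/D(\mu_i,q(x)),&i\notin\mathcal S,\\1/D(\mu_i,\theta_-),&i\in\mathcal S,\end{cases}\qquad\Lambda_i=\begin{cases}\lambda,&i\notin\mathcal S,\\\lambda+\log n,&i\in\mathcal S.\end{cases}$$

The weights $w_i(x)$ lie between two positive constants and are nonincreasing in $x$.

*Samples per cell.* By uniform continuity, there is a constant $\zeta\in(0,\epsilon)$ with the following property. If $\mu_i$ is replaced by any point of $[0,1]$ within distance $\zeta$, the divergence defining $w_i(x)$ remains at least $1/((1+\eta)w_i(x))$.

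Let $\sigma_i$ be the last $m$ at which the mean of the first $m$ samples of cell $i$ differs from $\mu_i$ by more than $\zeta$. Set $\sigma_i=0$ if there is no such $m$.

Suppose $m>\sigma_i$ and $z:=m/w_i(x)\ge(1+2\eta)\Lambda_i$. Consider test (5a) if $i$ is a target, and test (5b) at level $q(x)$ otherwise. The empirical mean is on the required side, and the test statistic is at least $z/(1+\eta)$. Since $\log k=o(\lambda)$ and $z\ge\lambda\to\infty$, the threshold is at most

$$\Lambda_i+o(\lambda)+2\log m\le z/(1+2\eta)+o(z).$$

So the test is passed. Earlier inspections have larger marks, and thus weights that are no larger. Consequently, up to and including mark $x_i$, the inspections of cell $i$ use at most

$$(1+2\eta)\Lambda_iw_i(x_i)+\sigma_i+1\tag{C.4}$$

samples in total.

*Lower-order terms.* Hoeffding's inequality gives $\mathbb P[\sigma_i\ge m]\le\sum_{m'\ge m}2e^{-2\zeta^2m'}$. Hence $\mathbb E[e^{\zeta^2\sigma_i}]\le C_\zeta$ for a constant $C_\zeta$. The $\sigma_i$ are independent. By Markov's inequality, with probability at least $1-\delta/8$,

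$$\sum_i\sigma_i\le\zeta^{-2}\big(n\log C_\zeta+\log(8/\delta)\big)=o(n\lambda).$$

The terms $\log n$ in $\Lambda_i$ are also negligible, because

$$k\log n=k\log(n/k)+k\log k\le n+n\log k=o(n\lambda).$$

*Load per agent.* The sum of $w_i(x_i)$ over the cells of one agent consists of $J$ independent contributions, one per group, each of size $O(n/J)$. Its mean is $\frac1d\sum_i\int_{y-1}^yw_i(x)\,dx$. By Hoeffding's inequality, it exceeds its mean by $\eta n$ with probability at most $e^{-\Omega(\eta^2J)}\le\delta/(8d)$.

Now sum (C.4) over the cells of each agent. With probability at least $1-3\delta/4$, every agent has processed all marks $x\ge y-1$, and all targets have been kept, by time

$$(1+2\eta)\,\lambda\left(\frac1d\sum_i\int_{y-1}^yw_i(x)\,dx+\eta n\right)+o(n\lambda).\tag{C.5}$$

*Bounding $L$.* Take $q=q_\mu$. For $i\notin\mathcal S$ and $x<y$, Lemma 3 and (4) give

$$D(\mu_i,q)\,w_i(x)\le\frac{D(\bar p,q)}{D(\bar p,q(x))}=\frac{\Phi(x)}\varphi.$$

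By (3) and the choice of $y$,

$$\int_{y-1}^yw_i(x)\,dx\le\frac{\rho\,\Phi(y)}{\varphi\,D(\mu_i,q)}\le\frac\rho{D(\mu_i,q)}.$$

For a target, the integral equals $1/D(\mu_i,\theta_-)$. Since $H_L(\mu)=\Theta(n\lambda)$, the time (C.5) is at most $(\rho+O(\eta)+o(1))H_L(\mu)$. This bounds $L(\pi;\mu)$.

*Bounding $T$.* Take $q=\theta_+$. Then $y=1$, so (C.5) bounds the time to process all marks. Since $q(x)=\theta_+$ on $[0,1)$, it equals $(1+O(\eta)+o(1))H_T(\mu)$. The bounds on $M$ and $T$ hold together with probability at least $1-7\delta/8$. Letting $\eta\downarrow0$ completes the proof. ∎

## Appendix D. PROOF FOR PROPOSITION 3

*Part 1.* By the choice of $g$, the function $e^{-gb}$ satisfies the integral equation in (3). Let $f(b)$ be either $\Phi(b)-e^{-gb}$ or $e^{-g(b-1)}-\Phi(b)$. Then $f$ is bounded on $[0,\infty)$, is nonnegative on $[0,1)$, and satisfies the integral equation for $b\ge1$.

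If $\inf f=-a<0$, the equation gives $f\ge-a/\rho$ everywhere, a contradiction. Hence $e^{-gb}\le\Phi(b)\le e^{-g(b-1)}$, which gives the bounds on $B$. Finally, $g\sim2(\rho-1)$ as $\rho\downarrow1$.

*Part 2.* By (C.3), $\Phi_\rho(b)$ decreases continuously and strictly from $1$ to $0$ as $\rho$ runs over $(1,\infty)$. This gives the existence and uniqueness of $\rho_b$, and the stated equivalence.

With $r=\lfloor b\rfloor$, we have $\nu_b\ge r$ and

$$\mathbb P[\nu_b=r]=\mathbb P\Big[\sum_{j=1}^r(1-U_j)<r+1-b\Big]=\frac{(r+1-b)^r}{r!}.$$

As $R\to\infty$, we have $\rho_b\to\infty$. So (C.3) gives $1/R\sim\rho_b^{-r}(r+1-b)^r/r!$. ∎

## Appendix E. PROOF FOR THEOREM 2

Let $r=\lfloor\log R/\log(32\rho)\rfloor$ and $u=\lambda/D(\bar p,\bar q)$. For $0\le l\le r$, put $s_l=(32\rho)^l$ and $t_l=\lfloor\rho nus_l/d\rfloor$, and define $q_l$ by $\lambda/D(\bar p,q_l)=us_l$. Put $t_{-1}=0$.

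Fix $i$ and $l$. Let $\mu'$ be $\mu^0$ with its $i$th mean raised to $q_l$, and let $\tau=L(\pi;\mu')\le t_l$. The event

$$A=\{N_i(\tau)\le us_l/8,\ i\notin\mathcal K(\tau)\}$$

depends on cell $i$ only through its first $\lfloor us_l/8\rfloor$ samples. Also $\mathbb P_{\mu'}[A]\le\delta$. The data-processing inequality gives

$$\lambda/8\ge D\big(\mathbb P_{\mu^0}[A],\mathbb P_{\mu'}[A]\big)\ge\lambda\,\mathbb P_{\mu^0}[A]-\log2.$$

Since $\mathbb P_{\mu^0}[i\in\mathcal K(\tau)]\le\delta\le10^{-3}$, it follows that

$$\mathbb P_{\mu^0}[N_i(t_l)\le us_l/8]\le\frac18+\frac{\log2}\lambda+\delta\le\frac14.$$

So, in expectation, at least $3n/4$ cells have more than $us_l/8$ samples at time $t_l$. At time $t_{l-1}$ the team has taken at most $nus_l/32$ samples, so at most $n/4$ cells have that many.

The expected number of distinct cells sampled during $(t_{l-1},t_l]$ is therefore at least $n/2$. All but at most $d$ of them must be entered by a move in that interval. Summing over the $r+1$ intervals gives $\mathbb E_{\mu^0}[M]\ge(r+1)(n/2-d)$, and $r+1\ge\log R/\log(32\rho)$. ∎
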